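# Sharp Rates for Detecting and Measuring Violations of Predictive Parity with Monotone Outcome Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive parity asks that a score indicate the same expected outcome in every group. The requirement is vacuous when groups receive different scores, so DiCiccio, Hsu, Yu, Nandy and Basu added a condition that outcomes be ordered across groups as the scores are. We determine how much data it takes to audit this ordered notion. We assume two groups, bounded outcomes, $M$ independent users, and an expected outcome that is nondecreasing in the score within each group. We assume no smoothness, densities or overlap. The smallest detectable $L^1$ distance from ordered parity has exact order $M^{-1/3}(\log M)^{-5/3}$. The minimax error for estimating that distance has exact order $M^{-1/3}(\log M)^{-2/3}$. The upper bounds rest on two constructions: a matching of users that computes the distance exactly and is chosen without seeing outcomes, and a polynomial approximation scheme over nested intervals with unknown endpoints.

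## 1 Introduction

A risk score used in lending or medicine should mean the same thing for everyone who receives it. This requirement is called predictive parity, or sufficiency (Chouldechova, 2017). It is usually audited by estimating the expected outcome as a function of the score in each group and comparing the two curves.

DiCiccio et al. (2023) observed that this comparison can be empty. If a lender places two groups in disjoint score ranges, the curves never meet and parity holds by default. They therefore strengthened the definition: a higher score in one group must not go with a lower expected outcome than a lower score in the other. Their test, however, compares kernel estimates at common score values. It needs smooth, overlapping score densities and does not examine the ordering. This leaves open whether the strengthened definition can be audited in the situations that motivated it, and at what cost.

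We answer this for two groups whose outcome curves are each nondecreasing. The table gives the order of the number of users needed at accuracy $\varepsilon$.

| Task | Arbitrary score distributions | Uniform overlap |
|---|---|---|
| Detect a violation | $\varepsilon^{-3}/\log^{5}(1/\varepsilon)$ | $\varepsilon^{-5/2}$ |
| Measure the violation | $\varepsilon^{-3}/\log^{2}(1/\varepsilon)$ | $\varepsilon^{-3}/\log^{2}(1/\varepsilon)$ |
| Learn the calibrating transformation (classical) | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |

Our contributions are the following.

1. **The exact rate of detection.** We give a test whose level holds uniformly over all score distributions, with a lower bound that matches up to a constant. Without overlap, detecting bias is only polylogarithmically cheaper than learning how to remove it.
2. **The exact rate of measurement.** We do the same for estimating the size of the violation. A special case is the minimax rate for the $L^1$ distance between two monotone regression functions.
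3. **Two tools.** The empirical distance to parity is a sum of inversions over a fixed set of matched pairs. We approximate each inversion by a polynomial that has high degree in accurately measured coarse averages and low degree in noisy fine ones.

Section 2 sets up the problem, Section 3 treats testing, and Section 4 treats measurement. Section 5 discusses limitations. Proofs are in the appendices.

**Related Work:** Conditional independence cannot be tested without assumptions (Shah and Peters, 2020). With binary variables and Lipschitz conditional laws the rate is $M^{-2/5}$ (Neykov et al., 2021), as it is for testing calibration against Lipschitz alternatives (Lee et al., 2023). Hore et al. (2025) use matched pairs to test conditional independence under a monotonicity assumption. Błasiok et al. (2023) and Chatterjee and Barber (2026) study measures of calibration for a single population, where the target curve is known.

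The closest statistical work is that of Juditsky and Nemirovski (2002). They showed that testing positivity or monotonicity of a smooth signal in white noise is as hard as estimating it, up to logarithmic factors. Blanchard et al. (2018) proved a related result for the orthant, also with a logarithmic gap. Estimation of $L^1$ functionals by polynomial approximation, with lower bounds by moment matching, is due to Lepski et al. (1999) and Cai and Low (2011). Han et al. (2020) obtained sharp rates over Besov balls, equal to $(M\log M)^{-1/3}$ at smoothness one. Wu and Yang (2019) exploit Chebyshev polynomials near an endpoint.

Our lower bounds follow this moment-matching method. The main novelty lies in the upper bounds that meet them. We also use parenthesis matching (Greene and Kleitman, 1976), the level-set description of distance to monotonicity (Berman et al., 2014), and shape-preserving Jackson operators (see Beatson, 1978).

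## 2 Problem Statement

Each user has a group $G$ and a finite, nonempty list of records. A record consists of a real score and an outcome. As in DiCiccio et al. (2023), fairness is defined per user: $(S,G,Y)$ denotes a uniformly chosen record of a random user. Write $f_g(s)=E(Y\mid S=s,G=g)$. Throughout we assume:

- **(A1)** The $M$ users are i.i.d., $G\in\{0,1\}$, and outcomes lie in $[0,1]$. Records of the same user may be arbitrarily dependent.
- **(A2)** The curves $f_0,f_1$ have nondecreasing versions $\mathbb R\to[0,1]$.

Our procedures keep one random record per user, which gives $M$ i.i.d. triples. Our lower bounds use one record per user. They extend to any prescribed number of records by duplication.

**Definition 1.** A score satisfies **ordered predictive parity** if $E(Y\mid S,G)=\psi(S)$ almost surely for some nondecreasing $\psi$. Its **distance to ordered parity** is
$$d=\inf_{\psi}E\,|f_G(S)-\psi(S)|,$$
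where the infimum is over nondecreasing $\psi:\mathbb R\to[0,1]$.

This is the ordering requirement of DiCiccio et al., read with weak inequalities and combined with (A2). By Helly's selection theorem, $d=0$ exactly when ordered parity holds.

The distance counts changed decisions. With $A$ ranging over upper sets of $\mathbb R$,
$$d=\int_0^1\inf_A P\big(\mathbf 1\{f_G(S)>t\}\ne\mathbf 1\{S\in A\}\big)\,dt. \tag{1}$$
The layer-cake formula gives "$\ge$". Taking $\psi=\int_0^1\mathbf 1_{A_t}\,dt$ for nearly optimal $A_t$ gives "$\le$". The rule $\mathbf 1\{f_G(S)>t\}$ holds both groups to the same outcome standard, in the spirit of Ayres (2002). So $d$ is the fraction of users on whom the best common score threshold departs from this rule, averaged over standards.

The ordering is what makes an audit possible.

**Proposition 1.** *Suppose a test has level $\alpha$ at every law satisfying (A1), (A2) and $E(Y\mid S,G)=E(Y\mid S)$. Then its power is at most $\alpha$ at every law satisfying (A1) and (A2) that has one record per user and an atomless score distribution.*

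We write $x_-=\max(-x,0)$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between lines, and $M$ is sufficiently large.

## 3 Testing for Ordered Predictive Parity

**Theorem 1.** *Assume (A1) and (A2), and let $\varepsilon_M=M^{-1/3}(\log M)^{-5/3}$.*

*(a) There are tests whose type I error tends to zero uniformly over laws with $d=0$, and whose power tends to one uniformly over laws with $d\ge C\varepsilon_M$.*

*(b) For any sequence of tests, the worst type I error plus the worst type II error over laws with $d\ge c\varepsilon_M$ is at least $1-o(1)$. This holds even with binary outcomes, equally likely groups and a uniformly distributed score.*

### 3.1 A Matching that Computes the Distance

Sort the records by score, breaking ties at random. Call the sorted scores and groups the *design*. Given the design, the outcomes are independent with means $\mu_i=f_{G_i}(S_i)$. Let
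$$d_M=\min_{\psi_1\le\dots\le\psi_M}\frac1M\sum_i|\mu_i-\psi_i|.$$

Scan the records from left to right, pushing each group-0 record on a stack. At each group-1 record, pop the top of the stack, if there is one, and pair the two records. Then repeat the scan with the groups exchanged. Let $\mathcal A$ be the set of pairs $(i,i')$, $i<i'$, from both scans. Each record lies in at most two pairs, so $|\mathcal A|\le M$.

**Lemma 1.** *We have $E|d_M-d|\le CM^{-1/2}$ and*
$$d_M=\frac1M\sum_{(i,i')\in\mathcal A}(\mu_{i'}-\mu_i)_-.$$

The set $\mathcal A$ depends only on the order of the group labels, yet the identity holds for every pair of monotone curves.

### 3.2 Notation

From now on we condition on the design. Put $L=\log M$ and $h=(L/M)^{1/3}$. Let $m_0$ be the power of two in $[Mh,2Mh)$, and let the integer $K$ satisfy $256L^4\le2^K<512L^4$. For $0\le k\le K$ set
$$m_k=2^{-k}m_0,\qquad w_k=4h2^{k/2},\qquad H_k=12w_k.$$
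Then $m_kw_k^2\ge16L$.

List each group's outcomes in sorted order, padded with zeros on the left and ones on the right. The means in each list are nondecreasing. A record's *right block at level $k$* consists of the entries $m_k+1,\dots,2m_k$ places to its right in its own list. Left blocks are defined symmetrically. For $p=(i,i')\in\mathcal A$, use the level-$k$ blocks to define
$$\hat u_k=\text{average(right block of }i')-\text{average(left block of }i),$$
$$\hat\ell_k=\text{average(left block of }i')-\text{average(right block of }i).$$
All blocks belonging to one pair are disjoint. Let $u_k,\ell_k$ be the expectations, and put $\theta=u_K$. We suppress the dependence on $p$. Monotonicity gives
$$\ell_0\le\dots\le\ell_K\le\mu_{i'}-\mu_i\le u_K\le\dots\le u_0. \tag{2}$$

The width $u_k-\ell_k$ is at most the total rise of the two lists within $2m_k$ places of $i$ and $i'$. Each list rises by one in total, and each increment is counted by at most $8m_k$ pairs. Hence
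$$\frac1M\sum_p(u_k-\ell_k)\le32h2^{-k},\qquad\Big|d_M-\frac1M\sum_p\theta_-\Big|\le\frac h{L^4}. \tag{3}$$

Let $\mathcal E$ be the event that every $\hat u_k$ and $\hat\ell_k$ is within $w_k$ of its mean. Hoeffding's inequality gives $P(\mathcal E^c)\le M^{-6}$.

Each pair shares outcomes with at most $Cm_0$ others. So if $Z_p$ depends only on the blocks of $p$, then
$$\operatorname{Var}\Big(\frac1M\sum_pZ_p\Big)\le Ch\max_pEZ_p^2. \tag{4}$$

### 3.3 Polynomials on Nested Intervals

We want to estimate a polynomial in $\theta$ of degree about $L$. The finest blocks are too noisy for this. The next lemma moves most of the degree onto the endpoints of the coarser intervals in (2). The resulting polynomials stay bounded even where the curves have jumps too small to locate.

Call $(x,y)\in\mathbb R^{2J}$ *nested* if $-1\le x_1\le\dots\le x_J\le y_J\le\dots\le y_1\le1$.

**Lemma 2.** *Let $D_1,\dots,D_J$ be positive integers.*

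*(a) There is a polynomial $Q(x,y)$, of degree at most $D_j$ in each of $x_j$ and $y_j$, such that at nested points $|Q|\le1$ and*
$$|Q-(y_J)_-|\le\frac C{D_1}+C\sum_{j<J}\frac{y_j-x_j}{D_{j+1}}.$$

*(b) Let $0<\beta\le1$ and $D_1\ge4/\sqrt\beta$. There is a polynomial $R(y)$, of degree at most $D_j$ in $y_j$, with the following properties at nested points. If $y_J\ge0$, then $|R|\le1$. If $-2\beta\le y_J\le-\beta$, then*
$$R\ge3-C\sum_{j<J}\frac{\sqrt{1+(y_j-y_J)/\beta}}{D_{j+1}}.$$

Fix $k<K$ and put $J=K-k$. Call a pair *$k$-tame* if $[\ell_k,u_k]\subseteq[-H_k,H_k]$. For such a pair, the point
$$x_j=\ell_{k+j}/H_k,\qquad y_j=u_{k+j}/H_k\qquad(1\le j\le J)$$
is nested. Write $F_p$ for the value of a polynomial $F$ at this point.

**Lemma 3.** *There is a universal $\kappa\in(0,1)$ such that the following holds with $N_j=\lfloor\kappa L/j^3\rfloor$. Suppose $F$ has degree at most $N_j$ in each of $x_j$ and $y_j$, and $|F|\le1$ at nested points with $x_J\le0\le y_J$. Then there is a statistic $\hat F_p$, using only the blocks of $p$ at levels $k+1,\dots,K$, such that for every $k$-tame pair*
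$$|E\hat F_p-F_p|\le M^{-1/2},\qquad E\hat F_p^2\le M^{1/10}.$$

### 3.4 The Test

Let $k_0$ be a large universal constant. For $k_0\le k<K$, take $R$ from Lemma 2(b) with
$$J=K-k,\qquad\beta=\frac{2^{k/2}}{48L^2},\qquad D_j=\Big\lfloor\frac{N_j}{2k}\Big\rfloor.$$
Apply Lemma 3 to $F=R^{2k}$, and form
$$T_k=\frac1M\sum_{p\in\mathcal A}\Gamma_p\hat F_p,\qquad\Gamma_p=\mathbf 1\{\hat\ell_k\ge-11w_k,\ \hat u_k\le11w_k\}.$$
**Reject if some $T_k$ exceeds $2$, or if some pair has $\hat u_K<-w_K$.**

The next result, proved by standard methods, shows that the exponent $1/3$ in Theorem 1 comes from the lack of overlap.

**Proposition 2.** *Assume (A1), (A2) and $\eta\le P(G=1\mid S)\le1-\eta$ for a fixed $\eta\in(0,1/2]$. The smallest distance detectable with total error at most $1/4$ is of order $M^{-2/5}$, with constants depending on $\eta$.*

## 4 Quantifying the Violation

**Theorem 2.** *With the supremum taken over all laws satisfying (A1) and (A2),*
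$$c\,M^{-1/3}(\log M)^{-2/3}\le\inf_{\hat d}\sup E|\hat d-d|\le C\,M^{-1/3}(\log M)^{-2/3}.$$
*The lower bound holds even when $G$ is a fair coin independent of $S$. In that case $d=\frac12E|f_1(S)-f_0(S)|$.*

The estimator works inward through the levels of each pair. It stops at the first $k<K$ with $\hat u_k-\hat\ell_k\le4w_k$, and applies the first rule that fits:

1. If it never stops, set $Z_p=(\hat u_K)_-$.
2. If $\hat\ell_k>w_k$, set $Z_p=0$.
3. If $\hat u_k<-w_k$, set $Z_p=-\hat u_K$.
4. Otherwise set $Z_p=H_k\hat Q_p$, where $Q$ comes from Lemma 2(a) with $J=K-k$ and $D_j=N_j$.

The estimate $\hat d$ is $M^{-1}\sum_pZ_p$, clipped to $[0,1]$.

**Remark 1.** The mitigation of DiCiccio et al. replaces $S$ by an estimate of $f_G(S)$. Under (A2), learning this transformation in $L^1$ has the classical rate $M^{-1/3}$ of monotone regression. Theorems 1 and 2 identify how much less data an auditor needs.

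## 5 Discussion

With monotone curves, ordered predictive parity can be audited with no condition on the score distributions. In the worst case this takes polynomially more users than an audit under overlap. Detecting a violation is cheaper than measuring it by a factor of order $\log^3(1/\varepsilon)$.

The results have several limits. They are asymptotic, the constants are large, and we report no experiments. Keeping one record per user is optimal under arbitrary dependence, but may waste information when dependence is weak. If (A2) fails, a rejection may reflect a nonmonotone curve and not a difference between groups. Lemma 1 is specific to two groups, and we leave the sharp dependence on the number of groups open.

## Appendix A. Proof of Theorem 1

### A.1 Supporting results

**Proof of Lemma 1.** Represent the tie-breaking by an independent uniform variable $U$, and order $(S,U)$ lexicographically. Allowing $\psi$ to be nondecreasing in this order does not change $d$, because each $\psi(\cdot,u)$ is nondecreasing.

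For any such $\psi$, the empirical and population $L^1$ errors are integrals over $t$ of the measure of $\{f_G(S)>t\}\,\triangle\,\{\psi>t\}$. This set meets each group in an interval. The Vapnik–Chervonenkis inequality for intervals gives $E|d_M-d|\le CM^{-1/2}$.

For the identity, fix $t$ and put $z_i=\mathbf 1\{\mu_i>t\}$. Let $n(t)$ count the *inverted* pairs in $\mathcal A$, those with $z_i=1$ and $z_{i'}=0$. Then $\int_0^1n(t)\,dt=\sum_{\mathcal A}(\mu_{i'}-\mu_i)_-$. By (1) applied to the finite sequence, it suffices to show that the best threshold on the index disagrees with $z$ in exactly $n(t)$ places.

Let $i_g$ be the first index in group $g$ with $z_i=1$, or $M+1$ if there is none. By symmetry assume $i_0\le i_1$. Then $z_i=0$ before $i_0$, and $z_i=1$ from $i_1$ on. On $I=[i_0,i_1)$, we have $z_i=1$ exactly in group 0. So the inverted pairs are the pairs of the first scan that lie inside $I$. They are disjoint, and every threshold errs on at least one member of each.

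Conversely, let $q$ be the last group-1 index of $I$ that is in no inverted pair, or $q=i_0-1$ if there is none. Just after $q$ is scanned, no record of $I$ is on the stack. Otherwise $q$ would have been paired inside $I$. Therefore:

- every group-0 record in $[i_0,q]$ is paired within $[i_0,q]$;
- every group-1 record in $(q,i_1)$ is paired within $(q,i_1)$.

These records are exactly the errors of the threshold $\mathbf 1\{i>q\}$, and each inverted pair contains one of them. ∎

**Proof of Lemma 2.**

*Step 1: a kernel.* For $D\ge1$ let $r=\lceil D/3\rceil$ and $W(t)=(\sin(rt/2)/\sin(t/2))^6$. Let $\varphi$ have density on $[-\pi,\pi]$ proportional to
$$\int_{|\varphi|}^\pi W(t)\sin t\,dt.$$
This density is even and nonincreasing on $[0,\pi]$. It is a trigonometric polynomial of degree at most $3r-2\le D$.

We have $W\ge cr^6$ on $[0,1/r]$ and $W\le\min(r,\pi/t)^6$ on $(0,\pi]$. Hence $\int_0^\pi tW\sin t\,dt\ge cr^3$ and $\int_0^\pi t^2W\sin t\,dt\le Cr^2$. It follows that $E|\varphi|\le C/D$.

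*Step 2: an operator.* For an interval $I$ with midpoint $b$ and half-length $\rho$, define
$$(A_{I,D}\,q)(b+\rho\cos\alpha)=E\,q\big(b+\rho\cos(\alpha+\varphi)\big). \tag{5}$$
The result is a polynomial of degree at most $D$ in $v=b+\rho\cos\alpha$. The operator has three properties.

(i) It does not increase the supremum norm on $I$, since it is an average.

(ii) If $q$ is a polynomial of degree at most $N$, then $A_{I,D}\,q$ is a polynomial of total degree at most $N$ in $v$ *and the endpoints of $I$*.

To see this, note that the operator multiplies $\cos n\alpha$ by $E\cos n\varphi$, which vanishes for $n>D$. It therefore sends $(v-b)^n$ to
$$\sum_{e\le\min(n,D)}\gamma_{n,e}\,\rho^{n-e}(v-b)^e,$$
with coefficients that do not depend on $I$. Now expand $q$ around $b$. This formula also covers $\rho=0$, by continuity.

(iii) If $q$ is 1-Lipschitz on $I$, so is $A_{I,D}\,q$, and $|A_{I,D}\,q-q|\le C\rho/D$ on $I$.

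The error bound follows from Step 1. For the Lipschitz bound, take $I=[-1,1]$. The law of $\varphi$ is a mixture of uniform laws on $[-\tau,\tau]$ with $\tau\le\pi$. For continuous nondecreasing $g$ and $\alpha\in[0,\pi]$,
$$\frac{d}{d\alpha}\int_{\alpha-\tau}^{\alpha+\tau}g(\cos t)\,dt=g(\cos(\alpha+\tau))-g(\cos(\alpha-\tau))\le0,$$
because $\cos(\alpha-\tau)-\cos(\alpha+\tau)=2\sin\alpha\sin\tau\ge0$. So the operator preserves monotonicity. Applying it to $v\pm q(v)$ shows that $(E\cos\varphi)v\pm A_{I,D}\,q$ are both nondecreasing, which proves the claim.

*Step 3: composition.* Given a polynomial $q_0$ of degree at most $D_1$ and intervals $I_1\supseteq\dots\supseteq I_{J-1}$, put
$$q_j=A_{I_j,D_{j+1}}\,q_{j-1}.$$
By (ii), $q_j$ has degree at most $D_j$ in the endpoints of $I_j$ and at most $D_{j+1}$ in $v$. Later operators act linearly in $v$ and do not involve $I_j$. So $q_{J-1}(y_J)$ has degree at most $D_j$ in the endpoints of each $I_j$, and at most $D_J$ in $y_J$.

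*Step 4: part (a).* Take $q_0=A_{[-1,1],D_1}(v_-)$, $I_j=[x_j,y_j]$ and $Q=q_{J-1}(y_J)$. By (i) and (iii), each $q_j$ is bounded by one and is 1-Lipschitz on $I_j$. Summing the errors in (iii) at $v=y_J$ proves (a).

*Step 5: part (b).* Let $\mathsf T_N$ be the Chebyshev polynomial of degree $N=\lceil3/\sqrt\beta\rceil\le4/\sqrt\beta$. Take
$$q_0(v)=\mathsf T_N(1-2v/9),\qquad I_j=[0,U_j],\quad U_j=y_j+8\beta,\qquad R=q_{J-1}(y_J).$$
If $y_J\ge0$, all the intervals lie in $[0,9]$ and contain $y_J$. Then (i) gives $|R|\le1$.

Now suppose $-2\beta\le y_J\le-\beta$. Then $6\beta\le U_j\le9$ and $q_0(y_J)\ge1+2N^2\beta/9\ge3$. Consider the ellipses
$$\Omega(U)=\{z\in\mathbb C:|z|+|z-U|\le U+18\beta\}.$$
They increase with $U$, by the triangle inequality. Under the map $z=\frac U2(1-\cos\alpha)$, the ellipse $\Omega(U)$ is the image of the strip
$$|\operatorname{Im}\alpha|\le2\operatorname{arsinh}(3t),\qquad t=\sqrt{\beta/U}.$$
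In particular $|q_0|\le e^{2N\sqrt\beta}\le e^8$ on $\Omega(9)$.

For polynomials, (5) extends to complex $\alpha$, and real shifts preserve the strip. By induction, $q_{j-1}$ and $q_j$ are both bounded by $e^8$ on $\Omega(U_j)$.

For $U=U_j$, the point $y_J$ corresponds to a height $|\operatorname{Im}\alpha|\le2\operatorname{arsinh}(2t)$. Since $t\le1/2$, this is at distance at least $t$ from the boundary of the strip. Cauchy's estimate bounds the $\alpha$-derivative of $q_{j-1}$ on that horizontal line by $e^8/t$. Hence
$$|q_j(y_J)-q_{j-1}(y_J)|\le C\sqrt{U_j/\beta}\,/D_{j+1}.$$
Sum over $j$ and use $U_j\le y_j-y_J+7\beta$. ∎

**Proof of Lemma 3.** In this proof the constants do not depend on $\kappa$. Note that $\sum_jjN_j\le2\kappa L$.

*Coefficients.* We have $|F|\le1$ on the box where $-x_j$ and $y_j$ lie in $[2^{-j},2^{1-j}]$. By Bernstein's lemma, a polynomial of degree $N$ bounded by one on a subinterval of $[-1,1]$ of length $2^{-j}$ is bounded by $(C2^j)^N$ on the unit circle. Apply this in each variable, and then use Cauchy's formula. Every coefficient of $F$ has modulus at most $\prod_j(C2^j)^{2N_j}$. There are at most $\prod_j4^{N_j}$ monomials, so the moduli sum to at most $M^{C\kappa}$.

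*The statistic.* Each of $\hat\ell_{k+j}$ and $\hat u_{k+j}$ is an average of $m_{k+j}$ independent differences, obtained by pairing the entries of its two blocks in order. Split these differences into $N_j$ classes by their index modulo $N_j$. In each monomial of $F$, replace the $n$-th power of a variable by the product of its first $n$ class averages, each divided by $H_k$. This defines $\hat F_p$. The factors in any one monomial are independent.

*Bias.* For a $k$-tame pair, the means of the differences lie in $[\ell_k,u_k]\subseteq[-H_k,H_k]$. As a sequence they have total variation at most $u_k-\ell_k\le2H_k$. So the mean of each normalized class average lies in $[-1,1]$. It differs from the variable it estimates by at most $CN_j/m_{k+j}\le M^{-0.6}$. A monomial has at most $CL$ factors, so the total bias is at most $CLM^{C\kappa-0.6}$.

*Second moment.* Each factor at level $k+j$ has second moment at most
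$$1+\frac{2N_j}{m_{k+j}H_k^2}\le2^j.$$
Each estimated monomial thus has second moment at most $\prod_j2^{2jN_j}\le M^{C\kappa}$. Minkowski's inequality gives $E\hat F_p^2\le M^{C\kappa}$. Choosing $\kappa$ small proves both claims. ∎

### A.2 Main proof: upper bound

Write $\varepsilon=\varepsilon_M=h/L^2$. At level $k$ the test uses $\beta=2^k\varepsilon/H_k\le1/3$.

Since $K=O(\log L)$, we have $D_j\ge cL/(kj^3)$. Also $\beta^{-1/2}\le7L2^{-k/4}$. So $D_1\ge4/\sqrt\beta$ for all $k\ge k_0$ once $k_0$ is large, and Lemma 2(b) applies. The polynomial $F=R^{2k}$ is nonnegative and satisfies the hypotheses of Lemma 3.

Let $T_k'$ be $T_k$ with the sum restricted to $k$-tame pairs. On $\mathcal E$, every pair with $\Gamma_p=1$ is $k$-tame, so $T_k=T_k'$. The variables $\Gamma_p$ and $\hat F_p$ use disjoint blocks. Lemma 3 and (4) therefore give
$$ET_k'=\frac1M\sum_{p\ k\text{-tame}}P(\Gamma_p=1)F_p+O(M^{-1/2}),\qquad\operatorname{Var}T_k'\le ChM^{1/10}.$$
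By Chebyshev's inequality, with probability $1-o(1)$ we have $|T_k-ET_k'|\le1/2$ for all $k$. This is uniform over designs and laws.

*Level.* Under ordered parity, (2) gives $\theta\ge0$ for every pair. On $\mathcal E$ no pair has $\hat u_K<-w_K$. Every tame pair has $F_p\le1$, so $ET_k'\le1+o(1)$. The test accepts with probability $1-o(1)$.

*Power.* Suppose $d\ge(2^{k_0}+15)\varepsilon$. By Lemma 1 and (3), with probability $1-o(1)$ the design satisfies
$$\frac1M\sum_p\theta_-\ge(2^{k_0}+14)\varepsilon. \tag{6}$$
Fix such a design. We have $2^K\varepsilon\ge4w_K$. So if some pair has $\theta\le-2^K\varepsilon$, the test rejects on $\mathcal E$. Assume there is no such pair.

Say that a pair has *class $k$* if $2^k\varepsilon\le-\theta<2^{k+1}\varepsilon$. Some class with $k_0\le k<K$ contains at least $2^{-5k/4}M$ pairs. Otherwise the left side of (6) would be at most
$$2^{k_0}\varepsilon+2\varepsilon\sum_{k\ge0}2^{-k/4}<(2^{k_0}+14)\varepsilon.$$

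Fix this $k$. Call a pair *regular* if $u_{k+j}-\ell_{k+j}\le w_k2^{-j/2}$ for all $0\le j\le J$. By (3) and Markov's inequality, at most $C2^{-3k/2}M$ pairs are not regular. For large $k_0$, at least $\frac122^{-5k/4}M$ pairs are therefore regular and of class $k$.

Consider such a pair. Since $2^k\varepsilon\le4w_k$, we have $[\ell_k,u_k]\subseteq[-9w_k,w_k]$. So the pair is $k$-tame, and $\Gamma_p=1$ on $\mathcal E$. Moreover $y_J\in[-2\beta,-\beta]$ and $y_j-y_J\le2^{-j/2}$. Lemma 2(b) gives
$$R_p\ge3-\frac{Ck}L\sum_{j<J}(j+1)^3\big(1+L2^{-(k+j)/4}\big)\ge3-\frac{CK^5}L-Ck2^{-k/4}\ge2.$$
Thus $F_p\ge4^k$ for these pairs, while $F_p\ge0$ for all other tame pairs. Hence $ET_k'\ge\frac132^{3k/4}-o(1)\ge3$. The test rejects with probability $1-o(1)$. ∎

### A.3 Main proof: lower bound

*A family of laws.* Let $S$ be uniform on $[0,1]$, divided into $B$ equal cells. Put $\delta=1/(8B)$ and $c_b=1/4+2b\delta$. For $\xi\in[-1,1]^B$, let $Y$ be binary with
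$$f_0=c_b,\qquad f_1=c_b+\delta\xi_b\qquad\text{on cell }b=1,\dots,B.$$
Both curves are nondecreasing. We use two ways of assigning groups.

- In the *separated* model, $G=0$ on the left half of each cell and $G=1$ on the right half. Then $d=\frac\delta{2B}\sum_b(\xi_b)_-$. Pairing corresponding points of the two halves gives "$\ge$", and replacing each negative $\xi_b$ by zero gives "$\le$".
- In the *mixed* model, $G$ is a fair coin independent of $S$. Then $d=\frac12E|f_1-f_0|=\frac\delta{2B}\sum_b|\xi_b|$, by the triangle inequality and the choice $\psi=f_0$.

In both models the law of the design does not depend on $\xi$. For $B\le\sqrt M$, a Chernoff bound shows that with probability $1-o(1)$ every cell has at most $M/B$ group-1 records. Condition on such a design.

*Indistinguishability.* Take $B=\lceil1/h\rceil$ and $D=2\lceil L/2\rceil$. Let $\nu_0,\nu_1$ be laws on $[-1,1]$ with equal moments through order $D$, and draw the $\xi_b$ independently from one of them.

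In a cell with $m$ group-1 records, the likelihood ratio with respect to $\xi_b=0$ is
$$\prod_{i=1}^m\Big(1+\delta\xi_b\frac{Y_i-c_b}{c_b(1-c_b)}\Big).$$
Expand it into orthogonal products. We have $c_b(1-c_b)\ge3/16$ and $m\delta^2\le L/64$. So the squared $L^2$ distance between the two mixture likelihood ratios is at most
$$4\sum_{n>D}\binom mn\Big(\frac{16\delta^2}3\Big)^n\le4\sum_{n>D}\Big(\frac{eL}{12n}\Big)^n\le\frac43\,4^{-D}.$$
The total variation distance is thus at most $2^{-D}$ per cell. For the whole sample it is at most $B2^{-D}+o(1)=o(1)$.

*The priors.* Let $t_i=(1-\cos(i\pi/D))/2$ for $0\le i\le D$. Lagrange interpolation gives weights $\lambda_i$ with
$$q(-D^{-2})=\sum_i\lambda_iq(t_i)$$
for every polynomial $q$ of degree at most $D$. The weights sum to one and alternate in sign. Taking $q(t)=\mathsf T_D(1-2t)$ gives
$$\sum_i|\lambda_i|=\mathsf T_D(1+2D^{-2})\le\cosh2<4.$$

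Let $\Lambda=\sum_i\max(\lambda_i,0)\le5/2$. Let $\nu_0$ put mass $\max(\lambda_i,0)/\Lambda$ at $t_i$. Let $\nu_1$ put mass $(\lambda_i)_-/\Lambda$ at $t_i$ and mass $1/\Lambda\ge2/5$ at $-D^{-2}$. These are probability laws with equal moments through order $D$.

Use the separated model. Under $\nu_0$ we always have $d=0$. Under $\nu_1$, with probability $1-o(1)$ at least a third of the $\xi_b$ equal $-D^{-2}$. Then $d\ge\delta/(6D^2)\ge ch/L^2$. The two mixtures are at total variation distance $o(1)$, which proves (b). ∎

## Appendix B. Proofs of Other Results

**Proof of Theorem 2.**

*Upper bound.* Condition on the design. If a pair stops at level $k$ and one of $\hat\ell_k,\hat u_k$ has error larger than $w_k$, put $Z_p'=\theta_-$. Otherwise put $Z_p'=Z_p$. On $\mathcal E$ the two agree for every pair.

Suppose the pair stops at level $k$ with accurate estimates, and condition on its blocks at levels $0,\dots,k$. The remaining blocks are independent of these.

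In rules 2 and 3 the sign of $\theta$ is identified correctly, so $Z_p'$ is unbiased for $\theta_-$. In rule 4, the interval $[\hat\ell_k-w_k,\hat u_k+w_k]$ has length at most $6w_k$ and contains both $0$ and $[\ell_k,u_k]$. So the pair is $k$-tame. Lemmas 2(a) and 3 bound its conditional bias by
$$\frac CL\Big(w_k+\sum_{n=1}^Kn^3(u_n-\ell_n)\Big).$$
If the pair never stops, its conditional bias is at most $m_K^{-1/2}\le w_K$.

On $\mathcal E$, a pair continues past level $k$ only if $u_k-\ell_k>2w_k$. By (3), the expected number of pairs reaching level $k$ is at most $C2^{-3k/2}M$. Therefore
$$\frac1M\sum_p|EZ_p'-\theta_-|\le\frac{Ch}L\Big(\sum_k2^{-k}+\sum_nn^32^{-n}\Big)+Ch2^{-K}\le\frac{Ch}L.$$

In every case $E(Z_p'-\theta_-)^2\le Cw_K^2M^{1/10}$. By (4), the variance of $M^{-1}\sum_pZ_p'$ is at most $Ch^3L^4M^{1/10}=o(h^2/L^2)$.

Because $\hat d$ is clipped, the event $\mathcal E^c$ contributes at most $M^{-6}$ to the risk. Together with (3) and Lemma 1, this gives $E|\hat d-d|\le Ch/L$, which is the stated rate.

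*Lower bound.* We use Bernstein's theorem on approximating $|x|$ in its dual form (Cai and Low, 2011). For each even $D\ge2$ there are laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $D$ and
$$\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c/D.$$
Use these priors in the mixed model of Appendix A.3, with the same $B$ and $D$. The two mixtures are at total variation distance $o(1)$. The prior means of $d$ differ by at least $c\delta/D$, while its standard deviation under either prior is at most $\delta/\sqrt B=o(\delta/D)$.

An estimator with risk below a small multiple of $\delta/D$ would distinguish the mixtures by comparison with the midpoint of the two means. Hence the minimax risk is at least $c\delta/D\ge ch/L$. ∎

**Proof of Proposition 1.** Draw a pool of $N$ independent copies of $(S,G)$ from the given law. Let a new law choose uniformly from the pool and keep the original conditional law of $Y$. It satisfies (A1) and (A2). The pooled scores are almost surely distinct, so $G$ is a function of $S$ and unordered parity holds.

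Averaged over the pool, a sample of size $M$ from the new law is within $M^2/N$ in total variation of a sample from the original law. So the power is at most $\alpha+M^2/N$. Let $N\to\infty$. ∎

**Proof of Proposition 2.** This is the usual second-moment argument (Ingster and Suslina, 2003). Put $B=\lceil M^{2/5}\rceil$ and $\Delta=f_1-f_0$.

*Upper bound.* Condition on the sorted scores only, and let
$$X_r=(G_{2r}-G_{2r-1})(Y_{2r}-Y_{2r-1}).$$
These variables are independent and bounded by one. Their means are $\pi_r\Delta(S_{2r})+e_r$. Here $\pi_r\ge\eta$ is the probability that the two groups differ, and $\sum_r|e_r|\le2$ by monotonicity.

Divide the indices into $B$ runs of nearly equal length. Let $v_b$ be the sum of the means in run $b$, and put $V=\sum_bv_b^2$. Since $\Delta$ has total variation at most two,
$$\sum_r|EX_r|\le\sum_b|v_b|+CM/B\le\sqrt{BV}+CM/B. \tag{7}$$
Let $T$ be the sum of $X_rX_{r'}$ over ordered pairs $r\ne r'$ in the same run. Then
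$$ET=V-\sum_r(EX_r)^2,\qquad\operatorname{Var}T\le C(M^2+MV)/B.$$

Under parity, overlap forces $\Delta(S)=0$ almost surely. So $T$ has mean $O(1)$ and standard deviation $O(M^{4/5})$.

Now suppose $d\ge AM^{-2/5}$ for a large constant $A=A(\eta)$. Since $E|\Delta(S)|\ge d$, with probability $1-o(1)$ we have $\sum_r|EX_r|\ge c\eta Md$. Then (7) gives $V\ge c\eta^2A^2M^{4/5}$ and $ET\ge V/2$. Rejecting when $T$ exceeds a large multiple of $M^{4/5}$ succeeds by Chebyshev's inequality.

*Lower bound.* In the mixed model, compare $\xi=0$ with independent uniform signs, for which $d=1/(16B)$. Given a design with at most $M/B$ group-1 records per cell, the expansion in Appendix A.3 gives
$$1+\chi^2\le\Big[\cosh\Big(\frac{16M\delta^2}{3B}\Big)\Big]^B\le\exp\Big(\frac{M^2}{288B^5}\Big)\le e^{1/288}.$$
Every test therefore has total error above $1/2$ for large $M$. ∎
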